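# Permutation tests for median survival times in large factorial designs: a necessary and sufficient sample size condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ditzhaus, Dobler and Pauly proposed a studentized permutation test for contrasts of median survival times. They proved its asymptotic validity for a fixed number of groups of comparable size. We remove both restrictions and weaken the regularity assumptions. The permutation and null distributions are shown to be close to the same chi-squared law, with a finite-sample bound that holds for any number of groups and any contrast matrix. For Lipschitz hazards the bound vanishes as soon as the reciprocal group sizes satisfy $\sum_i1/n_i\to0$, and there is an analogous condition for every modulus of continuity. The condition is also necessary for the test to keep its level for all contrasts. If it is violated by more than a logarithmic factor, no test of a main effect in a balanced two-way layout is both uniformly valid and uniformly consistent.

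## 1 Introduction

Time-to-event studies often cross a treatment with centres, disease stages or biomarker classes. The resulting designs have many cells, and the cells can differ greatly in size. Median survival times are attractive effect measures here because they are easy to communicate and do not rely on proportional hazards. It is therefore important to know how finely a sample can be divided before inference on medians breaks down.

Ditzhaus, Dobler and Pauly (2021) developed a permutation Wald-type test for contrasts of medians under group-specific censoring. Their main theorem states that the permutation distribution approaches the null distribution if the number $k$ of groups is fixed and every group keeps a positive share of the total sample size $n$. The related permutation results of Chung and Romano (2013), Ditzhaus, Fried and Pauly (2021) and Baumeister, Ditzhaus and Pauly (2024) also keep $k$ fixed. So does the conditional delta-method of Munko and Dobler (2024).

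Diverging numbers of groups have been studied for statistics based on means or ranks (Boos and Brownie, 1995; Akritas and Papadatos, 2004; Shi and Ding, 2022). For quantiles, the closest work we know concerns uncensored quantile regression. Volgushev, Chao and Cheng (2019) showed that an average of $k$ subsample estimators has the usual normal limit if $k=o(\sqrt n/\log n)$, and that $k=o(\sqrt n)$ is necessary. Galvao, Gu and Volgushev (2020) obtained a similar sufficient condition for panels. Both papers exploit that Bahadur remainders are much smaller on average than individually. They do not treat censoring, permutation distributions, or quadratic forms in a growing number of group quantiles.

The present paper determines the exact range of validity of the test of Ditzhaus, Dobler and Pauly. If the hazards have modulus of continuity $\omega$ at the medians, the decisive quantity is
$$\Delta=\sum_{i=1}^k\omega(n_i^{-1/2})^2 .$$
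We bound the approximation errors by a power of $\Delta$, without any further restriction on the design, and obtain the asymptotic power function. Conversely, along every sequence of designs with growing cells and $\Delta\not\to0$, the test exceeds its level for some contrast. For Lipschitz hazards and balanced designs the exact condition is thus $k=o(\sqrt n)$.

In place of the delta-method we use counting process martingales (Aalen, 1978). Conditioning on the ordered censoring indicators is familiar from Janssen (1991) and Neuhaus (1993). We attach artificial exponential spacings to the ordered sample, as in Rényi's representation and its version for progressive type-II censoring (Balakrishnan and Aggarwala, 2000). This makes the martingales of the permuted groups exactly orthogonal, so that one argument covers the original and the permuted data.

Section 2 fixes the notation. Sections 3 and 4 treat the asymptotic test and the permutation test. Section 5 shows that the sample size condition is sharp, and Section 6 contains a discussion. The appendix gives the proofs.

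## 2 Factorial survival set-up

Consider mutually independent positive survival and censoring times
$$T_{ij}\sim S_i,\qquad C_{ij}\sim G_i,\qquad i=1,\dots,k,\quad j=1,\dots,n_i .$$
The survival functions $S_i$ are continuous, and the $G_i$ are arbitrary. The data $\mathbf X$ consist of $X_{ij}=T_{ij}\wedge C_{ij}$ and $\delta_{ij}=1\{T_{ij}\le C_{ij}\}$. Write $n=\sum_in_i$, $\kappa_i=n_i/n$, $\Lambda_i=-\log S_i$ and $y_i(t)=P(X_{i1}\ge t)$.

Let $\mathbf m=(m_1,\dots,m_k)'$ be the vector of medians of the $S_i$. Given a matrix $\mathbf H$ of rank $r\ge1$ whose rows sum to zero, we test
$$\mathcal H_0:\ \mathbf{Hm}=\mathbf 0 .$$
This covers main and interaction effects in crossed and nested layouts. For instance, $\mathbf H=(-1,1,\dots,-1,1)$ describes the main effect of the first factor in a $2\times b$ layout. In asymptotic statements, $k$, $\mathbf H$, the group sizes and all distributions may vary along the sequence.

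Let $\widehat S_i$ be the Kaplan–Meier estimator and $Y_i$ the number at risk in group $i$. Put $\widehat S_i^{-1}(u)=\inf\{t:\widehat S_i(t)\le u\}$ and $\widehat m_i=\widehat S_i^{-1}(1/2)$.

## 3 The asymptotic Wald-type test

We use the statistic of Ditzhaus, Dobler and Pauly (2021) unchanged. Fix $\gamma\in(0,1)$, let $z=\Phi^{-1}(1-\gamma/2)$, and set
$$\widehat V_i=n_i\sum_{j:X_{ij}\le\widehat m_i}\frac{\delta_{ij}}{Y_i(X_{ij})^2},\qquad 
\widehat q_{i,l}=\widehat S_i^{-1}\Big(\tfrac12-\tfrac12\,lz\sqrt{\widehat V_i/n_i}\Big),\quad l\in\{-1,0,1\}. \tag{1}$$
The one-sided and two-sided estimators of the standard deviation are
$$\widehat\sigma_i=\sqrt{n_i}\,\frac{\widehat q_{i,0}-\widehat q_{i,-1}}{z}\qquad\text{and}\qquad\widehat\sigma_i=\sqrt{n_i}\,\frac{\widehat q_{i,1}-\widehat q_{i,-1}}{2z}.$$
With either choice, let
$$W=(\mathbf H\widehat{\mathbf m})'\big(\mathbf H\operatorname{diag}(\widehat\sigma_i^2/n_i)\mathbf H'\big)^+\mathbf H\widehat{\mathbf m}.$$
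Any convention may be used when a quantile in (1) does not exist or some $\widehat\sigma_i$ vanishes.

To state the assumptions, put $t_0=\log2$ and fix $\eta\in(0,1/4]$ and $K\ge1$. Fix also a continuous, nondecreasing, concave function $\omega:[0,\infty)\to[0,1]$ with $\omega(0)=0$ and $\omega(1)=1$. Then
$$\omega(h)\ge h\quad(h\le1),\qquad \omega(xh)\le(1\vee x)\,\omega(h). \tag{2}$$
Consider a continuous cumulative hazard $\Lambda$ and an at-risk function $y$. We call $(\Lambda,y)$ *regular* if there are $m<M$ and $\lambda>0$ with $\Lambda(m)=t_0$, $\Lambda(M)=t_0+\eta$, $y(M)\ge\eta$, and
$$|\lambda(t-m)-u|\le K|u|\,\omega(|u|)\qquad\text{whenever } u=\Lambda(t)-t_0\in[-\eta,\eta]. \tag{3}$$

**Assumption 1.** The pairs $(\Lambda_i,y_i)$, $i=1,\dots,k$, are regular, with parameters $m_i,M_i,\lambda_i$.

Condition (3) quantifies the differentiability of $\Lambda_i$ at the median. The hazards $\lambda_i$ are unrestricted, so any degree of heteroscedasticity is allowed. Ditzhaus, Dobler and Pauly consider finitely many fixed distributions with $f_i(m_i)=-S_i'(m_i)>0$ and $G_i(m_i)>0$. In that case the left side of (3) is $o(|u|)$, and Assumption 1 holds for suitable $\eta,K,\omega$.

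Define $\sigma_i^2=\lambda_i^{-2}\int_0^{m_i}\mathrm d\Lambda_i/y_i$ and
$$\mu=(\mathbf{Hm})'\big(\mathbf H\operatorname{diag}(\sigma_i^2/n_i)\mathbf H'\big)^+\mathbf{Hm},\qquad \Delta=\sum_{i=1}^k\omega(n_i^{-1/2})^2 .$$
Let $F_{r,\mu}$ be the chi-squared distribution function with $r$ degrees of freedom and noncentrality $\mu$. Throughout, $C$ denotes constants that depend only on $\eta$, $K$ and $\gamma$.

**Theorem 1.** *Suppose that Assumption 1 holds.*

*(a) Under $\mathcal H_0$, $\ \sup_x|P(W\le x)-F_{r,0}(x)|\le C\Delta^{1/14}$.*

*(b) For arbitrary $\mathbf m$ and $\varepsilon\in(0,1]$, put $\rho=\sqrt r+\mu$ and $e_\varepsilon=C(\varepsilon^{-1}\Delta^{1/4}+\varepsilon^{-3}\Delta^{1/2})$. Then, for all $x$,*
$$F_{r,\mu}(x-\varepsilon\rho)-e_\varepsilon\le P(W\le x)\le F_{r,\mu}(x+\varepsilon\rho)+e_\varepsilon .$$

The asymptotic test is $\varphi=1\{W>\chi^2_{r;\alpha}\}$, where $\chi^2_{r;\alpha}=F_{r,0}^{-1}(1-\alpha)$ and $\alpha\in(0,1)$ is fixed.

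## 4 The permutation test

Reassign the $n$ pairs $(X_{ij},\delta_{ij})$ uniformly at random to groups of sizes $n_1,\dots,n_k$. A superscript $\pi$ marks statistics computed from the new groups. Let $c^\pi_\alpha$ be the conditional $(1-\alpha)$-quantile of $W^\pi$ given $\mathbf X$, and let $\varphi^\pi=1\{W>c_\alpha^\pi\}$. The pooled population is described by
$$y_0=\sum_i\kappa_iy_i,\qquad \nu_0(t)=\sum_i\kappa_iP(X_{i1}\le t,\ \delta_{i1}=1),\qquad \Lambda_0(t)=\int_0^t\frac{\mathrm d\nu_0}{y_0}.$$

**Assumption 2.** The pair $(\Lambda_0,y_0)$ is regular, with parameters $m_0,M_0,\lambda_0$.

**Theorem 2.** *Suppose that Assumption 2 holds. For every $k$, all group sizes and every contrast matrix, and whether or not $\mathcal H_0$ is true,*
$$E\Big[\sup_x\big|P(W^\pi\le x\mid\mathbf X)-F_{r,0}(x)\big|\Big]\le C\Delta^{1/14}.$$

Theorems 1 and 2 contain the main theorem (Theorem 2) of Ditzhaus, Dobler and Pauly (2021). To see this, pass to subsequences along which the $\kappa_i$ converge. Under their assumptions, the pooled hazards $\sum_i\kappa_iG_if_i/\sum_i\kappa_iG_iS_i$ are equicontinuous and bounded away from zero near the limiting pooled median, and $y_0$ is bounded away from zero there. Hence Assumption 2 eventually holds with fixed $\eta,K,\omega$. Moreover, $\Delta\to0$ because $k$ is fixed.

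Our conditions are weaker even for fixed $k$. In that case $\Delta\to0$ only means $\min_in_i\to\infty$, however unbalanced the design is. Assumption 2 does not require the individual $f_i$ and $G_i$ to be continuous near $m_0$. It also allows the follow-up of some groups to end before $m_0$.

**Corollary 1.** *Suppose that Assumptions 1 and 2 hold and $\Delta\to0$. Then $E(\varphi^\pi)$ and $E(\varphi)$ both equal*
$$1-F_{r,\mu}(\chi^2_{r;\alpha})+o(1).$$
*In particular, they tend to $\alpha$ under $\mathcal H_0$, and to $1$ if $\mu/\sqrt r\to\infty$.*

The permutation test therefore has the asymptotic power of the chi-squared test in a normal model with known variances. Since the test is unchanged, its randomized version remains exact for exchangeable data.

## 5 Sharpness of the sample size condition

In this section $K\ge K_0$, where $K_0$ is a universal constant.

**Theorem 3.** *Consider any sequence of designs with $\min_in_i\to\infty$ and $\liminf\Delta>0$. There are contrast matrices of rank one and uncensored distributions with equal medians, satisfying Assumptions 1 and 2, such that*
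$$\liminf E(\varphi^\pi)>\alpha .$$
*If $\Delta\to\infty$, then $E(\varphi^\pi)\to1$. In a balanced $2\times b$ layout, the contrast can be taken to be the main effect of the first factor.*

Combining this with Corollary 1 and a subsequence argument gives the following characterization.

**Corollary 2.** *Let $\min_in_i\to\infty$. The permutation test has asymptotic level $\alpha$ for all sequences of contrast matrices and null models satisfying Assumptions 1 and 2 if and only if $\Delta\to0$.*

For the Hölder modulus $\omega(h)=h^\beta\wedge1$ with $0<\beta\le1$, the condition reads $\sum_in_i^{-\beta}\to0$. The next result shows that a different statistic or resampling scheme can gain at most a logarithmic factor.

**Theorem 4.** *Consider the main effect of the first factor in balanced $2\times b$ layouts, where $k=2b$ and $\Delta/(\log k)^2\to\infty$. There are finite sets $\mathcal P_0,\mathcal P_1$ of uncensored models satisfying Assumptions 1 and 2 such that $\mathcal H_0$ holds on $\mathcal P_0$, $\min_{\mathcal P_1}\mu\to\infty$, and every test $\phi$ satisfies*
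$$\min_{P\in\mathcal P_1}E_P(\phi)\le\max_{P\in\mathcal P_0}E_P(\phi)+1/k .$$

Since $r=1$ here, no test satisfies the conclusion of Corollary 1 in this range.

## 6 Summary and discussion

The validity of the permutation test for median survival times is governed by the single number $\Delta$. Neither a fixed number of groups nor a balance condition is needed, and $\Delta\to0$ cannot be relaxed.

Some questions remain. We do not claim that the exponent $1/14$ is optimal, and the constants are not intended for numerical use. Necessity refers to validity for all contrasts, so a particular hypothesis may tolerate more groups. We have weakened the assumption on the pooled population but not removed it. Finally, Theorem 4 leaves a logarithmic range in which other tests might still work.

## Appendix A. Auxiliary results

Put $h_i=n_i^{-1/2}$, $\omega_i=\omega(h_i)$ and $t_1=t_0+\eta/2$. By (2), $\sum_ih_i^2\le\Delta$. Theorems 1 and 2 are trivial if $\Delta\ge1/C$, so we assume throughout that all $n_i$ exceed a suitable constant. The condition $\Delta\le1$ is used only where stated.

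We write $\xi=\mathcal O(a)$ if $\|\xi\|_p\le C_pa$ for all $p\ge1$, where $C_p$ may depend on $p,\eta,K,\gamma$. Such bounds multiply, by Hölder's inequality. A bound "on an event" refers to $\xi$ times the indicator of that event. An event is *typical* for group $i$ if its complement has probability at most $C_pn_i^{-p}$ for all $p$.

We use two facts. The first is the Burkholder–Rosenthal inequality (Burkholder, 1973; Lenglart, Lépingle and Pratelli, 1980). If a martingale $L$ starts at zero and has jumps bounded by $a$, then
$$\big\|\sup_t|L(t)|\big\|_p\le C_p\big(\|\langle L\rangle_\infty^{1/2}\|_p+a\big),\qquad p\ge2. \tag{4}$$
The second concerns a nonnegative, nondecreasing random function $\Gamma$:
$$\Gamma(jx)=\mathcal O(ja)\ \text{ uniformly in } j\in\mathbb N,\quad 0\le\xi=\mathcal O(x)\qquad\Longrightarrow\qquad\Gamma(\xi)=\mathcal O(a). \tag{5}$$
Indeed, $\|\Gamma(\xi)\|_p\le\sum_j\|\Gamma(jx)\|_{2p}P(\xi\ge(j-1)x)^{1/(2p)}$, and the last factor is at most $C_pj^{-3}$.

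A *unit hazard model* consists of counting processes $N_i\le n_i$ on $[0,t_1]$ without common jumps, with intensities $Y_i$ relative to a filtration $(\mathcal F_t)$. The $Y_i$ are left-continuous and nonincreasing, with values in $\{0,\dots,n_i\}$. In addition, there are a $\sigma$-field $\mathcal A\subset\mathcal F_0$ and $\mathcal A$-measurable functions $\bar y_i$ with values in $[\eta/4,1]$. We require that, conditionally on $\mathcal A$ and with nonrandom constants,
$$\{Y_i(t_1)\ge\eta n_i/4\}\ \text{is typical},\qquad\int_0^{t_0}|Y_i/n_i-\bar y_i|\,\mathrm dt=\mathcal O(h_i). \tag{6}$$

In such a model, put $J_i=1\{Y_i\ge\eta n_i/4\}$, $V_i=\int_0^{t_0}\mathrm dt/\bar y_i\in[t_0,C]$, $s_i=h_i\sqrt{V_i}$ and
$$Z_i(t)=-\frac1{s_i}\int_0^t\frac{J_i}{Y_i}\,(\mathrm dN_i-Y_i\,\mathrm du).$$
The $Z_i$ are orthogonal martingales with jumps at most $Ch_i$, and $\mathrm d\langle Z_i\rangle=n_iJ_i/(V_iY_i)\,\mathrm dt\le C\,\mathrm dt$. By (6),
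$$\int_0^{t_0}|n_iJ_i/Y_i-1/\bar y_i|\,\mathrm dt=\mathcal O(h_i). \tag{7}$$

**Lemma 1.** *Let $q_{i,l}$ be the quantiles (1) computed from $(N_i,Y_i)$. There are stopping times $\tau_{i,l}\le t_1$ with $\tau_{i,l}-t_0=\mathcal O(h_i)$ such that, on a typical event, the $q_{i,l}$ are jump times of $N_i$ in $[0,t_1]$ and*
$$q_{i,l}=t_0+s_i\{lz+Z_i(\tau_{i,l})\}+\mathcal O(h_i^2).$$

*Proof.* We drop the index $i$, except in $n_i$. For $u\in\mathcal U=[t_0-\eta/4,t_0+\eta/4]$ put
$$A(t)=-\int_0^tJ\log(1-1/Y)\,\mathrm dN,\qquad\tau(u)=\inf\{t:A(t)\ge u\}\wedge t_1 .$$
The jumps of $A$ are at most $Ch^2$. On $\{J(t_1)=1\}$ we have $A=-\log\widehat S$ and, since $N\le n_i$, also $|A(t)-t+sZ(t)|\le Ch^2$. By (4), $\sup|Z|=\mathcal O(1)$. Hence $\Omega=\{J(t_1)=1,\ A(t_1)\ge t_0+\eta/4\}$ is typical.

On $\Omega$ we have $0\le A(\tau(u))-u\le Ch^2$. Thus, for each fixed $u\in\mathcal U$ and with constants free of $u$,
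$$\tau(u)=u+sZ(\tau(u))+\mathcal O(h^2). \tag{8}$$
This holds on the whole space, because all terms are $\mathcal O(1)$ and $\Omega$ is typical. In particular, $\tau(u)-u=\mathcal O(h)$.

For $u<u'$ let $D=\tau(u')-\tau(u)$. By (4) and (8), $\|D\|_p\le u'-u+C_p(h\|D\|_p^{1/2}+h^2)$. Solving this inequality gives
$$\tau(u')-\tau(u)=\mathcal O(u'-u+h^2). \tag{9}$$

On $\Omega$, $\widehat V=n_i\int_0^{\tau(t_0)}JY^{-2}\,\mathrm dN\le C$. The compensator of this integral is $V+\mathcal O(h)$ by (7). Its martingale part has jumps and predictable variation at most $Ch^2$. So $\widehat V=V+\mathcal O(h)$. Consequently, on $\Omega$ the levels $\widehat u_l=-\log\{(1-lzh\widehat V^{1/2})/2\}$ lie in $\mathcal U$ and satisfy
$$\widehat u_l=u_l+\mathcal O(h^2),\qquad u_l=t_0+lzs .$$
Moreover, $q_l=\tau(\widehat u_l)$ on $\Omega$. Put $\tau_l=\tau(u_l)$, and let $\Gamma(x)$ be the oscillation of $\tau$ on $\mathcal U\cap[u_l-x,u_l+x]$. By (9) and (5), $q_l-\tau_l=\mathcal O(h^2)$ on $\Omega$. Now apply (8). ∎

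Let $R_i(t)=Z_i(t\wedge\tau_{i,0})-Z_i(t\wedge t_0)$. For the one-sided and the two-sided estimator, respectively, let
$$\widetilde R_i(t)=\frac2z\{Z_i(t\wedge\tau_{i,0})-Z_i(t\wedge\tau_{i,-1})\},\qquad\widetilde R_i(t)=\frac1z\{Z_i(t\wedge\tau_{i,1})-Z_i(t\wedge\tau_{i,-1})\}.$$
These martingales are integrals with respect to $Z_i$. Their integrands are predictable and bounded, and they vanish outside $[t_0-w_i,t_0+w_i]$, where $w_i=\max_l|\tau_{i,l}-t_0|=\mathcal O(h_i)$. By (4),
$$\sup_t|R_i(t)|+\sup_t|\widetilde R_i(t)|=\mathcal O(h_i^{1/2}). \tag{10}$$
Outside integrals, a martingale written without an argument is evaluated at $t_1$.

**Lemma 2.** *Let $\Delta\le1$ and $\varepsilon\in(0,1]$. Fix $\bar{\mathbf x}\in\mathbb R^k$ and an orthogonal projection $\Pi$ of rank $r\ge1$. Put $\boldsymbol\theta=\Pi\bar{\mathbf x}$, $\mu=\|\boldsymbol\theta\|^2$, $\rho=\sqrt r+\mu$ and $\mathbf U(t)=\boldsymbol\theta+\Pi\mathbf Z(t\wedge t_0)$.*

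*(a) Let $b_i$ be positive numbers with $\sum_ib_i^2\le C\Delta^{1/2}$. Suppose that for each $i$, on an event typical for group $i$,*
$$x_i=\bar x_i+Z_i(\tau_{i,0})+\mathcal O(b_i),\qquad d_i=1+\widetilde R_i+\mathcal O(b_i).$$
*Let $\mathbf D=\operatorname{diag}(d_i)$ and $Q=\sup\{2\mathbf a'\mathbf x-\mathbf a'\mathbf D\mathbf a:\ \Pi\mathbf a=\mathbf a\}$. Then*
$$P\big(\big|Q-\|\mathbf U\|^2\big|>\varepsilon\rho\big)\le C\varepsilon^{-1}\Delta^{1/4}.$$

*(b) Almost surely, for all $x$,*
$$F_{r,\mu}(x-\varepsilon\rho)-C\varepsilon^{-3}\Delta^{1/2}\le P(\|\mathbf U\|^2\le x\mid\mathcal A)\le F_{r,\mu}(x+\varepsilon\rho)+C\varepsilon^{-3}\Delta^{1/2}.$$

*Proof.* Put $p_i=\Pi_{ii}+\theta_i^2$. Since $0\le\Pi_{ii}\le1$ and $\sum_i\Pi_{ii}=r$,
$$\sum_ip_i^2\le\rho^2,\qquad\sum_ip_i\le\rho^2,\qquad\sum_ip_ih_i\le\rho\Delta^{1/2}. \tag{11}$$
Since $\sum_j\Pi_{ij}^2=\Pi_{ii}$, orthogonality and (4) give
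$$\sup_t|U_i(t)|=\mathcal O(p_i^{1/2}). \tag{12}$$

(a) Set the remainders in $x_i$ and $d_i$ to zero outside the typical events. This changes $Q$ with probability at most $C\Delta$. Let $\mathbf B$ be the vector of remainders in $\mathbf x$. Then $\Pi\mathbf x=\mathbf U+\mathbf v$ with $\mathbf v=\Pi(\mathbf R+\mathbf B)$. By (10) and Markov's inequality,
$$P(\min_id_i<1/2)\le C\sum_i(h_i^2+b_i^4)\le C\Delta .$$

Write $\mathbf D=\mathbf I+\mathbf E$ and substitute $\mathbf a=\mathbf U+\mathbf u$ with $\Pi\mathbf u=\mathbf u$. The function to be maximized becomes
$$\|\mathbf U\|^2+2\mathbf U'\mathbf v-\mathbf U'\mathbf{EU}+2\mathbf u'(\mathbf v-\mathbf{EU})-\mathbf u'\mathbf{Du}.$$
If $\min_id_i\ge1/2$, it follows that
$$\big|Q-\|\mathbf U\|^2\big|\le2|\mathbf U'\mathbf R|+2|\mathbf U'\mathbf B|+|\mathbf U'\mathbf{EU}|+2\|\mathbf v-\mathbf{EU}\|^2. \tag{13}$$
We show that the right side has expectation at most $C\rho\Delta^{1/4}$.

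By orthogonality, (10) and (12),
$$E\|\mathbf v\|^2\le C\sum_i(\Pi_{ii}h_i+b_i^2),\qquad E\|\mathbf{EU}\|^2\le C\sum_ip_i(h_i+b_i^2),$$
$$E|\mathbf U'\mathbf B|\le C\sum_ip_i^{1/2}b_i,\qquad E\Big|\mathbf U'\mathbf{EU}-\sum_i\widetilde R_iU_i^2\Big|\le C\sum_ip_ib_i .$$
By (11), all four bounds are at most $C\rho\Delta^{1/4}$. It remains to treat $\mathbf U'\mathbf R$ and $\sum_i\widetilde R_iU_i^2$, where cancellation between groups is needed.

Integration by parts gives
$$\mathbf U'\mathbf R=\sum_i\int U_{i-}\,\mathrm dR_i+\int_0^{t_0}(\Pi\mathbf R_-)'\,\mathrm d\mathbf Z+\sum_i[U_i,R_i].$$
The first term has second moment at most $C\sum_iE(w_i\sup U_i^2)\le C\sum_ip_ih_i$. The second has second moment at most $C\int_0^{t_0} E\|\Pi\mathbf R(t)\|^2\,\mathrm dt\le C\sum_i\Pi_{ii}h_i$. Since there are no common jumps, $E|[U_i,R_i]|\le C\Pi_{ii}Ew_i$. Hence $E|\mathbf U'\mathbf R|\le C\rho\Delta^{1/4}$.

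In the same way,
$$\widetilde R_iU_i^2=\int U_{i-}^2\,\mathrm d\widetilde R_i+2\int\widetilde R_{i-}U_{i-}\,\mathrm dU_i+\int\widetilde R_{i-}\,\mathrm d[U_i]+[\widetilde R_i,U_i^2].$$
We sum each of the four terms over $i$.

1. By orthogonality, the first sum has second moment at most $C\sum_iE(w_i\sup U_i^4)\le C\sum_ip_i^2h_i\le C\rho^2\Delta^{1/2}$.
2. The second sum equals $2\int_0^{t_0}(\Pi\mathbf g_-)'\,\mathrm d\mathbf Z$ with $g_i(t)=\widetilde R_i(t)U_i(t)$. Its second moment is at most $C\int_0^{t_0} E\|\mathbf g(t)\|^2\,\mathrm dt\le C\sum_ip_ih_i$.
3. We have $\mathrm d\langle U_i\rangle\le C\Pi_{ii}1\{t\le t_0\}\,\mathrm dt$, and $\widetilde R_i$ vanishes before $t_0-w_i$. So the third term has mean absolute value at most $C\Pi_{ii}E(w_i\sup|\widetilde R_i|)\le Cp_ih_i$.
4. A jump of $Z_i$ of size $a$ changes $U_i^2$ by at most $C\Pi_{ii}|a|(1+|U_{i-}|)$. So the fourth term has mean absolute value at most $C\Pi_{ii}E\{w_i(1+\sup|U_i|)\}\le C\Pi_{ii}(1+p_i^{1/2})h_i\le Cp_ih_i$.

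By (11), $E|\sum_i\widetilde R_iU_i^2|\le C\rho\Delta^{1/4}$. Markov's inequality applied to (13) proves (a).

(b) We work conditionally on $\mathcal A$, where (7) and (12) remain valid. Let $\psi$ be smooth and decrease from $1$ to $0$ on an interval of length $\varepsilon$, with $|\psi^{(j)}|\le C\varepsilon^{-j}$ for $j\le3$. Put $g(\mathbf x)=\psi(\|\boldsymbol\theta+\Pi\mathbf x\|^2/\rho)$ and $G(t,\mathbf x)=Eg(\mathbf x+\boldsymbol\zeta_t)$. Here $\boldsymbol\zeta_t$ has independent centred normal coordinates with variances $V_i^{-1}\int_t^{t_0}\mathrm du/\bar y_i$. Then $\boldsymbol\zeta_0$ is standard normal, $G(t_0,\cdot)=g$, and for almost every $t$,
$$\partial_tG+\frac12\sum_i\frac{\partial_i^2G}{V_i\bar y_i}=0 .$$

With $\mathbf u=\boldsymbol\theta+\Pi\mathbf x$, differentiation gives
$$|\partial_i^2g|\le C\varepsilon^{-2}\Big(\frac{u_i^2}{\rho^2}+\frac{\Pi_{ii}}\rho\Big),\qquad|\partial_i^3g|\le C\varepsilon^{-3}\Big(\frac{|u_i|^3}{\rho^3}+\frac{|u_i|\Pi_{ii}}{\rho^2}\Big).$$
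Let $\Xi_i$ be the supremum of $|\partial_i^2G|+|\partial_i^3G|$ over $t\le t_0$ and over points that differ from $\mathbf Z(t-)$ only in coordinate $i$, by at most $Ch_i$. The variance of $(\Pi\boldsymbol\zeta_t)_i$ is at most $\Pi_{ii}$, and $1\vee p_i\le\rho$. So (12) yields $\Xi_i=\mathcal O(\varepsilon^{-3}p_i/\rho)$.

The process $Z_i$ makes compensated jumps of size $-J_i/(s_iY_i)$ at rate $Y_i$. Itô's formula and a Taylor expansion of the jump terms therefore give
$$|Eg(\mathbf Z(t_0))-G(0,\mathbf 0)|\le C\sum_iE\Big[\Xi_i\Big(\int_0^{t_0}\Big|\frac{n_iJ_i}{Y_i}-\frac1{\bar y_i}\Big|\,\mathrm dt+h_i\Big)\Big].$$
By (7) and (11), this is at most $C\varepsilon^{-3}\Delta^{1/2}$. Choosing $\psi$ above and below the indicator of $(-\infty,x/\rho]$ proves (b). ∎

We shall also use that, for all $x$, $r$, $\mu$ and $\varepsilon>0$,
$$F_{r,\mu}(x+\varepsilon\sqrt r)-F_{r,\mu}(x)\le C\sqrt\varepsilon. \tag{14}$$
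For $\mu=0$ this holds because the density is at most $Cx^{-1/2}$ if $r=1$, and at most $Cr^{-1/2}$ if $r\ge2$. A noncentral law is a mixture of central laws with at least $r$ degrees of freedom.

## Appendix B. Proof of Theorem 1

Transform the times in group $i$ by $\Lambda_i$. The survival times become standard exponential, and almost surely none of them is tied with another transformed time. Hence the censoring indicators and the risk sets at events are unchanged. The quantiles of the transformed sample are therefore $q_{i,l}=\Lambda_i(\widehat q_{i,l})$.

The transformed samples form a unit hazard model with trivial $\mathcal A$ and $\bar y_i(t)=P(\Lambda_i(X_{i1})\ge t)\ge\eta$ for $t\le t_1$. Indeed, $Y_i(t)$ is binomial, so (6) follows from the inequalities of Hoeffding and Minkowski. A change of variables gives $V_i=\lambda_i^2\sigma_i^2$.

By Lemma 1, (2) and (3), on a typical event,
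$$\frac{\lambda_i(\widehat q_{i,l}-m_i)}{s_i}=lz+Z_i(\tau_{i,l})+\mathcal O(\omega_i),\qquad\frac{\widehat\sigma_i^2}{\sigma_i^2}=1+\widetilde R_i+\mathcal O(\omega_i). \tag{15}$$
The second expansion follows from the first by taking differences, squaring, and using (10).

If all $\widehat\sigma_i$ are positive, then
$$W=\sup\Big\{2\mathbf a'\widehat{\mathbf m}-\sum_ia_i^2\widehat\sigma_i^2/n_i:\ \mathbf a\text{ in the row space of }\mathbf H\Big\}. \tag{16}$$
Let $\Pi$ project onto the row space of $\mathbf H\operatorname{diag}(h_i\sigma_i)$. Put $x_i=\widehat m_i/(h_i\sigma_i)$, $\bar x_i=m_i/(h_i\sigma_i)$ and $d_i=\widehat\sigma_i^2/\sigma_i^2$. Then $\|\Pi\bar{\mathbf x}\|^2=\mu$. We may assume $\Delta\le1$, and then $W=Q$ outside an event of probability at most $C\Delta$.

Lemma 2 with $b_i=\omega_i$ and $\varepsilon/2$ in place of $\varepsilon$ proves (b). Part (a) follows from (14) with $\varepsilon=\Delta^{1/7}$. ∎

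## Appendix C. Proof of Theorem 2

### C.1 The pooled sample

Let $N_0$ and $Y_0$ be the pooled counting and at-risk processes, and let $\widehat\Lambda=\int\mathrm dN_0/Y_0$. Let $\Gamma(x)$ be the oscillation of $\widehat\Lambda-\Lambda_0$ on $I_x=\{t\in[0,M_0]:|\Lambda_0(t)-t_0|\le x\}$. We claim that
$$\sup|Y_0/n-y_0|=\mathcal O(n^{-1/2}),\qquad\Gamma(x)=\mathcal O(\sqrt{x/n})\ \text{ on }\{Y_0(M_0)\ge\eta n/2\},\quad x\ge1/n. \tag{17}$$

Since $I_1=[0,M_0]$, we may take $x\le1$. The count $N_0(I_x)$ is a sum of independent indicators with mean at most $2nx$, so it is $\mathcal O(nx)$. The process $\widetilde\Lambda=\int\mathrm dN_0/(ny_0)$ has mean $\Lambda_0$. It is a sum of independent processes, each with at most one jump, of height at most $1/(\eta n)$.

Symmetrize with random signs. Given the data, Doob's and Khintchine's inequalities apply to the signed jumps in time order. They bound the $L^p$-norm of the oscillation of $\widetilde\Lambda-\Lambda_0$ on $I_x$ by $C_pn^{-1}\|N_0(I_x)^{1/2}\|_p\le C_p\sqrt{x/n}$. The same argument gives the bound for $Y_0$. Finally, on $\{Y_0(M_0)\ge\eta n/2\}$ the variation of $\widehat\Lambda-\widetilde\Lambda$ on $I_x$ is at most
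$$Cn^{-1}N_0(I_x)\sup|Y_0/n-y_0|=\mathcal O(x/\sqrt n).$$
This proves (17).

Order the pooled observations as $X_{(1)}\le\dots\le X_{(n)}$, with indicators $\delta_{(j)}$. Almost surely, ties occur only between censored observations. Put $a_0=0$ and
$$a_j=\widehat\Lambda(X_{(j)})=\sum_{j'\le j}\frac{\delta_{(j')}}{n-j'+1},\qquad j_0=\#\{j:X_{(j)}\le m_0\},\qquad j_1=\#\{j:X_{(j)}<M_0\}.$$
By (17), the event
$$\mathcal G=\{n-j_1\ge\eta n/2,\ a_{j_1}\ge t_0+3\eta/4\}$$
has probability at least $1-C/n\ge1/2$. From now on we work under $P(\cdot\mid\mathcal G)$, where (17) remains valid.

### C.2 Embedding into a unit hazard model

The permutation attaches a uniformly random arrangement of group labels $L_1,\dots,L_n$ to the ordered observations. Let $\mathcal E_1,\dots,\mathcal E_n$ be independent standard exponential variables, independent of everything else. Define $X_0^*=0$ and
$$X_j^*=\sum_{j'\le j}\frac{\delta_{(j')}\mathcal E_{j'}}{n-j'+1},$$
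$$N_i(t)=\#\{j:L_j=i,\ \delta_{(j)}=1,\ X_j^*\le t\},\qquad Y_i(t)=\#\{j:L_j=i,\ X_j^*\ge t\}.$$
Let $\mathcal A=\sigma(\mathbf X)$, and let $\mathcal F_t$ in addition reveal the pairs $(X_j^*,L_j)$ with $X_j^*\le t$.

The first unrevealed index $j$ always belongs to an event. It arrives at rate $n-j+1$ and has label $i$ with probability $Y_i/(n-j+1)$. Hence $N_i$ has intensity $Y_i$, and there are no common jumps.

For $j\le j_1$, the differences $X_j^*-a_j$ are partial sums of independent centred exponential variables with weights at most $2/(\eta n)$. Let $\Gamma^*(x)$ be their oscillation over $\{j\le j_1:|a_j-a_{j_0}|\le x\}$. Each event increases $a_j$ by at least $1/n$, so this range involves at most $2nx$ nonzero terms. The inequalities of Doob and Marcinkiewicz–Zygmund give, conditionally on $\mathbf X$,
$$D^*:=\max_{j\le j_1}|X_j^*-a_j|=\mathcal O(n^{-1/2}),\qquad\Gamma^*(x)=\mathcal O(\sqrt{x/n}). \tag{18}$$

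We now verify (6) with $\bar y_i(t)=\bar y(t)=n^{-1}\#\{j\ge1:a_j\ge t\}$, which is at least $\eta/2$ on $[0,t_1]$. Let $Y=\sum_{i=1}^kY_i$. The event $\{D^*\le\eta/4\}$ is typical for every group. On it, $X_{j_1}^*\ge t_1$, so $Y(t_1)\ge\eta n/2$ and
$$\int_0^{t_0}|Y/n-\bar y|\,\mathrm dt\le\frac1n\sum_j|X_j^*\wedge t_0-a_j\wedge t_0|\le D^* .$$
Given $\mathbf X$ and the $\mathcal E_j$, the variable $Y_i(t)$ is hypergeometric. By Hoeffding (1963), $|Y_i(t)/n_i-Y(t)/n|$ exceeds $x$ with conditional probability at most $2\exp(-2n_ix^2)$. This proves (6). In this model all $V_i$ have a common value $V^*$.

### C.3 Return to the original time scale

At each event index, the artificial sample and the permuted sample have the same risk sets. Thus, on an event typical for group $i$, there is a random index $j\le j_1$ with $q_{i,l}=X_j^*$ and $\widehat q^\pi_{i,l}=X_{(j)}$.

Put $\xi=t_0-X_{j_0}^*$, which does not depend on $i$ or $l$. Since $a_{j_0}=\widehat\Lambda(m_0)$, (17) and (18) give $\xi=\mathcal O(n^{-1/2})$. By the definitions of $\Gamma$ and $\Gamma^*$,
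$$|\Lambda_0(X_{(j)})-X_j^*-\xi|\le\Gamma\big(|\Lambda_0(X_{(j)})-t_0|\big)+\Gamma^*\big(|a_j-a_{j_0}|\big).$$
Both arguments on the right are at most $|X_j^*-t_0|+D^*+\Gamma(1)=\mathcal O(h_i)$. Hence (5) yields, on a typical event,
$$\Lambda_0(\widehat q_{i,l}^\pi)=q_{i,l}+\xi+\mathcal O(\sqrt{h_i/n}). \tag{19}$$

In particular, the left side lies in $[t_0-\eta,t_0+\eta]$ on a typical event. Put $b_i=\omega_i+(\kappa_ih_i)^{1/2}$. Lemma 1, (2) and (3) now give, on a typical event,
$$\frac{\lambda_0(\widehat q_{i,l}^\pi-m_0)-\xi}{s_i}=lz+Z_i(\tau_{i,l})+\mathcal O(b_i),\qquad\frac{\lambda_0^2(\widehat\sigma_i^\pi)^2}{V^*}=1+\widetilde R_i+\mathcal O(b_i). \tag{20}$$

We may assume $\Delta\le1$. Then $\sum_ib_i^2\le2\Delta+2\max_ih_i\le4\Delta^{1/2}$. Let $x_i$ and $d_i$ be the two left sides of (20), with $l=0$. Let $\bar{\mathbf x}=\mathbf 0$, and let $\Pi$ project onto the row space of $\mathbf H\operatorname{diag}(h_i)$. The matrix $\mathbf H$ annihilates the common shift $m_0+\xi/\lambda_0$. So (16) shows that $W^\pi=Q$ outside an event of probability at most $C\Delta$.

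By Lemma 2(b) and (14), on $\mathcal G$,
$$\sup_x|P(W^\pi\le x\mid\mathbf X)-F_{r,0}(x)|\le P\big(\big|W^\pi-\|\mathbf U\|^2\big|>\varepsilon\sqrt r\ \big|\ \mathbf X\big)+C\varepsilon^{-3}\Delta^{1/2}+C\sqrt\varepsilon .$$
Take expectations, use Lemma 2(a) and $P(\mathcal G^c)\le C/n\le C\Delta$, and choose $\varepsilon=\Delta^{1/7}$. ∎

## Appendix D. Proof of Corollary 1

By passing to subsequences, we may assume that $r$ is constant or tends to infinity, and that $\mu/\sqrt r$ is bounded or tends to infinity. The limit law of $(\chi_r^2-r)/\sqrt r$ has a continuous distribution function that is strictly increasing on its support. Hence $\chi^2_{r;\alpha}=r+O(\sqrt r)$, and Theorem 2 gives $c_\alpha^\pi=\chi^2_{r;\alpha}+o_P(\sqrt r)$.

If $\mu/\sqrt r$ is bounded, then $\rho=O(\sqrt r)$, and the claim follows from Theorem 1(b) and (14).

Now let $\mu/\sqrt r\to\infty$. The law $F_{r,\mu}$ has mean $r+\mu$ and variance $2r+4\mu=o(\rho^2)$. Theorem 1(b) therefore gives $(W-r)/\rho\to1$ in probability. So $E(\varphi^\pi)$, $E(\varphi)$ and $1-F_{r,\mu}(\chi^2_{r;\alpha})$ all tend to one. ∎

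## Appendix E. Proof of Theorem 3

Here and in Appendix F, censoring takes place beyond the supports. The pooled pair $(\Lambda_0,y_0)$ then belongs to the mixture of the survival distributions.

We first record a criterion for regularity. Suppose that a distribution function $F$ with median $m$ has a density $f\in[1/2,2]$ on $\{1/3\le F\le2/3\}$, and that $|f(t)-f(m)|\le K'\omega(|t-m|)$ there. Then it is regular with $\lambda=2f(m)$ and $K=1+8K'$. Indeed, for $|u|\le1/4$ we have $2F(t)-1=1-e^{-u}$, $|t-m|\le2|u|$ and $|1-e^{-u}-u|\le u^2$. So (3) follows from (2). Also $y(M)\ge e^{-1/4}/2>\eta$.

**Construction.** Order the groups so that $n_1\le\dots\le n_k$. For $i<k$ put $c_i=(-1)^i\omega_i/h_i$ and $\varsigma_i=(-1)^i$. Define $c_k$ and $\varsigma_k$ by $\sum_ic_i=0$ and $\sum_in_i\varsigma_i=0$. Both $\omega_i/h_i$ and $n_i$ are nondecreasing in $i$, so
$$0\le(-1)^kc_k\le\omega_k/h_k,\qquad0\le(-1)^k\varsigma_k\le1 .$$
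Take $\mathbf H=(c_1,\dots,c_k)$. For a balanced design with even $k$, this is a multiple of $(-1,1,\dots,-1,1)$.

For a sign $\vartheta$ chosen below, let group $i$ have the distribution function
$$F_i(t)=t-\vartheta\varsigma_ig(t),\qquad g(t)=\frac12\int_0^{\operatorname{dist}(t,\{0,1/2,1\})}\omega(u)\,\mathrm du,\qquad t\in[0,1].$$
All medians equal $1/2$, all densities lie in $[1/2,3/2]$, and the mixture is uniform. By the criterion, Assumptions 1 and 2 hold with $\lambda_i=\lambda_0=2$ and $\sigma_i=1/2$.

**The observed statistic.** Put $s^2=\sum_ic_i^2h_i^2/4$. Since $\max_i\omega_i\to0$, we have $4s^2/\Delta\to1$ and $\max_i|c_i|h_i/s\to0$. The variables $\widetilde m_i=F_i(\widehat m_i)$ are independent uniform order statistics of rank $\lceil n_i/2\rceil$. They satisfy $\widetilde m_i-1/2=\mathcal O(h_i)$ and $|E\widetilde m_i-1/2|\le h_i^2$, and $4n_i\operatorname{Var}\widetilde m_i\to1$ uniformly in $i$. By Lyapunov's theorem,
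$$s^{-1}\sum_ic_i\widetilde m_i=\beta+\zeta,\qquad\zeta\stackrel d\longrightarrow\mathcal N(0,1),\qquad|\beta|\le C\sqrt\Delta, \tag{21}$$
where $\beta$ is the mean of the left side. It does not depend on $\vartheta$. Choose $\vartheta$ such that $\vartheta\beta=|\beta|$.

We have $\widehat m_i=\widetilde m_i+\vartheta\varsigma_ig(\widehat m_i)$, and $g(\widehat m_i)=\mathcal O(h_i\omega_i)$ by (2). By the asymptotic normality of $\widetilde m_i$, the event $h_i\le|\widehat m_i-1/2|\le1/4$ has probability at least $1/C$. On this event, concavity gives $g(\widehat m_i)\ge h_i\omega_i/4$. All products $c_i\varsigma_i$ are nonnegative, and they equal $\omega_i/h_i$ for $i<k$. Hence the mean $\beta'$ of $s^{-1}\sum_ic_i\varsigma_ig(\widehat m_i)$ satisfies
$$\sqrt\Delta/C\le\beta'\le C\sqrt\Delta,$$
and its variance is at most $C\sum_i\omega_i^4/\Delta\to0$.

Without censoring, the quantiles in (1) exist for large $n_i$, and $\widehat\sigma_i^2\le Cn_i$. So (10) and (15) give $\max_iE|\widehat\sigma_i^2-1/4|\to0$. Therefore $\sum_ic_i^2\widehat\sigma_i^2/n_i=s^2(1+o_P(1))$, and
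$$\sqrt W=\big|\,|\beta|+\beta'+\vartheta\zeta\,\big|+o_P(\sqrt\Delta). \tag{22}$$

**The permuted statistic.** We use the construction of Appendix C, again conditionally on $\mathcal G$. By Rényi's representation, the values $1-e^{-X_j^*}$ with their labels form $k$ independent uniform samples, independent of $\mathbf X$. Let $\widetilde m_i^*$ be their medians. By (19) and the mean value theorem, on a typical event,
$$\widehat m_i^\pi=\widetilde m_i^*+\xi/2+\mathcal O(\sqrt{h_i/n}).$$
This extends to the whole space by the Cauchy–Schwarz inequality. Indeed, the first bound in (17), applied to the real and to the artificial sample, gives $\max_j|X_{(j)}-(1-e^{-X_j^*})|=\mathcal O(n^{-1/2})$.

Now $\sum_ic_i=0$ and $\sum_i|c_i|\sqrt{h_i/n}\le2s(\sum_i\kappa_ih_i)^{1/2}=o(s)$. Furthermore, $\bar y$ is deterministic and converges to $e^{-t}$, so $V^*\to1$. Using (20) for the denominator as before, we obtain
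$$\sqrt{W^\pi}=|\beta+\zeta^*|+o_P(\sqrt\Delta), \tag{23}$$
where $\zeta^*$ is independent of $\mathbf X$ and has the law of $\zeta$ in (21).

**Conclusion.** If $\Delta\to\infty$, then $\sqrt{c_\alpha^\pi}=|\beta|+o_P(\sqrt\Delta)$ by (23), and (22) gives $E(\varphi^\pi)\to1$.

Along a subsequence on which $\Delta$ is bounded, we may assume that $|\beta|\to\beta_0\ge0$ and $\beta'\to\beta_0'>0$. Then $\sqrt{c_\alpha^\pi}$ converges in probability to the $(1-\alpha)$-quantile $x_\alpha$ of $|\mathcal N(\beta_0,1)|$. Hence
$$E(\varphi^\pi)\to P\big(|\mathcal N(\beta_0+\beta_0',1)|>x_\alpha\big)>\alpha .$$
Applying these two cases to a subsequence that attains $\liminf E(\varphi^\pi)$ completes the proof. ∎

## Appendix F. Proof of Theorem 4

We use two priors with matching moments, a method going back to Lepski, Nemirovski and Spokoiny (1999). Let $N$ be the cell size, and put
$$d=2\lceil\log_2k\rceil,\qquad\ell=\frac1{8\sqrt{d(N\vee d)}}.$$
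For $|v|\le1/16$, consider the density $p_v=1+8v(1_{[7/8,1]}-1_{[0,1/8]})$ on $[0,1]$. Its distribution function is $x-v$ on $[1/8,7/8]$. Also define the increasing map
$$\psi(x)=x+\tfrac14\ell\,\omega(\ell)\sin^2\Big(\frac{\pi(x-1/2)}{2\ell}\Big).$$

Choose $B_1,\dots,B_b\in\{0,\dots,d\}$ and put $v_j=\ell(B_j-d/2)$, so that $|v_j|\le1/16$. Cell $(1,j)$ has density $p_{v_j}$, and cell $(2,j)$ has the image of this law under $\psi$. Let $\mathcal P_0$ contain the models in which all $B_j-d/2$ are even, and $\mathcal P_1$ those in which all are odd. For every $j$, the difference $m_{2j}-m_{1j}$ equals $0$ on $\mathcal P_0$ and $\ell\omega(\ell)/4$ on $\mathcal P_1$.

**Regularity.** We have $|\psi'-1|\le\pi/8$ and, by concavity,
$$|\psi'(x)-\psi'(x')|\le2\,\omega(\ell)\min(1,|x-x'|/\ell)\le2\,\omega(|x-x'|).$$
Thus, on $[1/4,3/4]$, every cell distribution function is within $1/12$ of the identity. Its density there lies in $[1/2,2]$ and has a modulus of continuity bounded by a universal multiple of $\omega$. Mixtures inherit these properties. The criterion in Appendix E gives Assumptions 1 and 2.

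**Noncentrality.** Since $\sigma_i=1/(2f_i(m_i))\le1$, we have $\mu\ge kN\ell^2\omega(\ell)^2/64$ on $\mathcal P_1$. If $d\le N$, then $\omega(\ell)\ge\ell\sqrt N\,\omega(N^{-1/2})$, so $\mu\ge\Delta/(Cd^2)$. If $d>N$, then $\omega(\ell)\ge\ell$ gives $\mu\ge k/(Cd^4)$. Both lower bounds tend to infinity, the second because $k\ge\Delta\to\infty$.

**Distance between the mixtures.** The data in column $j$ are a fixed function of $2N$ independent observations from $p_{v_j}$. The score $\partial_vp_v/p_v$ has mean zero and second moment at most $32$. Since $p_v$ is linear in $v$, the ratio $\partial_v^dp_v^{\otimes2N}/p_v^{\otimes2N}$ is $d!$ times the $d$-th elementary symmetric polynomial in the $2N$ scores. Its terms are orthogonal, so
$$\big\|\partial_v^dp_v^{\otimes2N}\big\|_{L^1}\le d!\binom{2N}d^{1/2}32^{d/2}\le(64dN)^{d/2}\le\ell^{-d}.$$
A $d$-th difference with step $\ell$ is an integral of the $d$-th derivative over $[0,\ell]^d$. Hence
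$$\Big\|\sum_{j=0}^d(-1)^j\binom dj\,p_{\ell(j-d/2)}^{\otimes2N}\Big\|_{L^1}\le1 .$$

Draw the $B_j$ independently from the binomial law with parameters $d$ and $1/2$, conditioned on the required parity. This defines priors on $\mathcal P_0$ and $\mathcal P_1$. By the last display, the two mixture laws of one column have total variation distance at most $2^{-d}\le k^{-2}$. For all $b$ columns the distance is at most $b/k^2\le1/k$. The average rejection probabilities of any test under the two priors thus differ by at most $1/k$. ∎
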